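# Incremental EM along a Markov chain: near-optimal error rates for every doubly stochastic sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error rates of Fast Incremental EM (FIEM) and of SPIDER-EM require independent draws among the $n$ examples. We let the examples be visited by one trajectory of an arbitrary irreducible Markov chain with uniform invariant law. In this setting, the bounds of order $1/\varepsilon$ that we know of are proportional to a hitting time of the chain, hence at least linear in $n$.

We show that the relevant quantity is $t_{\rm sd}$, the standard deviation of the mean hitting times with respect to the starting point. Assume that the E steps are Lipschitz and that the M step is uniformly conditioned. Then a nested variant of FIEM brings the expected squared mean field below $\varepsilon$ within one cover time plus $O(t_{\rm sd}(\log n)^{3/2}/\varepsilon)$ transitions on average. Up to logarithms, this is $n+\sqrt n/\varepsilon$ on expanders and on tori of fixed dimension at least four.

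For each such chain, the bound is optimal within a factor $O(\log^2 n)$. This holds over models of unrestricted dimension and scale whose E step is computed with an arbitrarily small positive error.

## 1 Introduction

The EM algorithm (Dempster et al., 1977) computes one conditional expectation per example at each iteration. Incremental versions, which go back to Neal and Hinton (1998), use only a few. For FIEM (Karimi et al., 2019b), Theorem 4 of Fort, Gach and Moulines (2021) bounds two weighted sums of errors by the decrease of the objective. It implies that $O(n^{2/3}/\varepsilon)$ iterations make the expected squared mean field smaller than $\varepsilon$ at a random stopping index.

SPIDER-EM (Fort, Moulines and Wai, 2020) lowers the number of conditional expectations to $O(n+\sqrt n/\varepsilon)$. For smooth finite sums this order cannot be improved (Peng et al., 2026).

All these upper bounds use independent uniform indices. Such indices are not available when the examples sit on the nodes of a network and the computation moves along its edges. The indices then form a Markov chain, and the existing results are much weaker.

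- Stochastic approximation with Markovian noise, which includes Online EM, has a complexity of order $\varepsilon^{-2}$ up to logarithms (Karimi et al., 2019a).
- The closest work to ours is Even (2023). For smooth finite sums, MC-SAG has a complexity of order $t_{\rm hit}/\varepsilon$ up to a logarithm, where $t_{\rm hit}\ge n-1$ is the largest mean hitting time.
- Powell and Lyu (2024) obtain bounds in terms of hitting and target times for incremental majorization methods. Zhu et al. (2026) treat SAG and SAGA as delayed gradient methods. These times and delays are again at least of order $n$.

To our knowledge, it was not known how much of the gain of variance reduction survives along a given chain. We answer this question up to logarithms.

Theorem 2 is an inequality of the same form as the theorem of Fort, Gach and Moulines. It covers nested and biased estimators, and it does not assume that the gradient of the objective is Lipschitz. Proposition 3 applies it to an estimator built on the intersections of two pieces of the trajectory, and gives the rate $t_{\rm sd}(\log n)^{3/2}/\varepsilon$. The chain may be periodic or non-reversible. Theorem 5 gives the lower bound for each chain separately.

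Our algorithm is a modification of FIEM, and we claim nothing new about the original recursion. Our constants involve the condition number of the M step, which those of FIEM do not. With independent draws, Theorem 2 recovers the order $n+\sqrt n/\varepsilon$ of SPIDER-EM. The progress over that result is the removal of independence.

**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\dot g$ is the gradient or the Jacobian of $g$. For a family $\xi=(\xi_i)_{i\in[n]}$ of vectors, $\bar\xi=n^{-1}\sum_i\xi_i$ and $\|\xi\|_n^2=n^{-1}\sum_i\|\xi_i\|^2$.

## 2 Incremental EM with Markovian indices

### 2.1 The model in the expectation space

The function to be minimized on $\Theta$ is

$$F(\theta)=\mathsf R(\theta)+\frac1n\sum_{i=1}^n\mathcal L_i(\theta),\qquad \mathcal L_i(\theta)=-\log\int \tilde h_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle}\mu(dz).$$

Here $\tilde h_i\ge0$, and $s_i,\phi$ take values in $\mathbb R^q$. The term $\mathsf R$ contains the penalty and the normalizing term of the complete likelihood.

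**H1.** *The $\mathcal L_i$ are finite and $F$ is bounded below. The mean $\bar s_i(\theta)$ of $s_i$ under the probability proportional to $\tilde h_i e^{\langle s_i,\phi(\theta)\rangle}d\mu$ exists for all $i$ and $\theta$.*

**H2.** *For each $s\in\mathbb R^q$, the function $\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$ on $\Theta$.*

Set

$$u_i=\bar s_i\circ\mathsf T,\qquad u=\frac1n\sum_i u_i,\qquad h(s)=u(s)-s,\qquad V=F\circ \mathsf T .$$

The fixed points of EM are the roots of the mean field $h$.

**H3.** *1. The map $\phi\circ\mathsf T$ is continuously differentiable. Its Jacobian $B(s)$ is symmetric, with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.*

*2. Each $u_i$ is Lipschitz on $\mathbb R^q$ with constant $L_i$.*

We put $L^2=n^{-1}\sum_iL_i^2$, $\kappa=v_{\max}/v_{\min}$ and $\bar L=\max(1,L\sqrt\kappa)$. Under the usual differentiability conditions $\dot V=-Bh$ (Delyon et al., 1999), so a bound on $\|h\|$ is also a bound on $\|\dot V\|/v_{\max}$.

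### 2.2 The sampler

**H4.** *$(X_t)_{t\ge0}$ is a Markov chain on $[n]$, $n\ge2$, with an irreducible doubly stochastic transition matrix $P$. At time $t$, only the E step of example $X_t$ can be computed.*

Independent uniform draws satisfy H4. So do cyclic visits, and the Metropolis walk with uniform target on any connected graph.

Let $T_j=\inf\{t\ge0:X_t=j\}$ and $m_{ij}=\mathbb E_i[T_j]$. Define $t_{\rm hit}=\max_{i,j}m_{ij}$ and $t_{\rm cov}=\max_i\mathbb E_i[\max_jT_j]$. Matthews' bound (Levin and Peres, 2017, Theorem 11.2) gives $t_{\rm cov}\le(1+\log n)\,t_{\rm hit}$. Our rates involve

$$\mathrm{sd}(P)^2=\max_j\frac1n\sum_{i}\Big(m_{ij}-\frac1n\sum_{l}m_{lj}\Big)^2,\qquad t_{\rm sd}=\max\{\mathrm{sd}(P),\mathrm{sd}(P^T)\}.$$

Lemma 6 shows that $\sqrt{n-1}/2\le t_{\rm sd}\le t_{\rm hit}$.

### 2.3 A control variate based on intersections

Fix an integer $a\ge1$. To draw a *segment of length $a$*, first let the chain run for a number of transitions equal to the sum of two independent uniform variables on $\{1,\dots,a\}$. Then record $a$ consecutive states, beginning with the current one.

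Draw two successive segments $(I_1,\dots,I_a)$ and $(J_1,\dots,J_a)$, and let $\ell(i)=(n/a)\,\#\{t:I_t=i\}$. We estimate the mean of a family $\xi$ by

$$\mathsf Y_a(\xi)=\frac1a\sum_{t=1}^a\xi_{I_t}+\frac1a\sum_{t=1}^a\big(1-\ell(J_t)\big)\,\xi_{J_t}. \tag{1}$$

This takes at most $6a$ transitions and does not use $P$.

As in FIEM, the indices $I$ fill a table, here $\mathsf S_i=\ell(i)\xi_i$. The indices $J$ then correct the mean of the table by an average of the terms $\xi_J-\mathsf S_J$. The weights $\ell(i)$ are chosen so that the error of (1) is a product of the errors of the two segments. Such products are the principle of doubly robust estimation with sample splitting (see Chernozhukov et al., 2018).

**Lemma 1.** *Assume H4 and $a\ge4t_{\rm sd}$. For every deterministic family $\xi$ and every initial state,*

$$\mathbb E\big[\|\mathsf Y_a(\xi)-\bar\xi\|^2\big]^{1/2}\le5\,\frac{t_{\rm sd}}a\,\|\xi\|_n,\qquad \big\|\mathbb E[\mathsf Y_a(\xi)]-\bar\xi\big\|\le36\Big(\frac{t_{\rm sd}}a\Big)^3\|\xi\|_n .$$

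### 2.4 The algorithm

Choose a deterministic $\widehat S^0$, step sizes $\gamma_k$, and a set $\mathcal R\subset\mathbb N$ containing $0$. For each $k\notin\mathcal R$, choose a parent $\mathsf p(k)\in\{0,\dots,k-1\}$. Iteration $k=0,\dots,K_{\max}-1$ is as follows.

1. If $k\in\mathcal R$, compute $\widetilde S^k=u(\widehat S^k)$ exactly. Under H4, this is done by following the chain until every state has been visited.
2. Otherwise, compute an estimate $Y_k$ of the mean of the family $\xi^k_i=u_i(\widehat S^k)-u_i(\widehat S^{\mathsf p(k)})$, and set $\widetilde S^k=\widetilde S^{\mathsf p(k)}+Y_k$.
3. Set $\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}(\widetilde S^k-\widehat S^k)$.

We call **X-FIEM** the following instance. Let $d=\lceil\log_2n\rceil$, and let $b(k)$ be the largest power of two dividing $k$. Take

$$\mathcal R=2^d\,\mathbb N,\qquad \mathsf p(k)=k-b(k),\qquad Y_k=\mathsf Y_{a\,b(k)}(\xi^k),\qquad a=\big\lceil4\bar L\,t_{\rm sd}\sqrt d\,\big\rceil. \tag{2}$$

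Any upper bound on $t_{\rm sd}$ can be used in (2). It then replaces $t_{\rm sd}$ in the costs below.

Estimating differences comes from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Nested reference points are due to Zhou et al. (2018), and a binary tree of such points appears in Asi et al. (2021).

## 3 Error rates under random stopping

### 3.1 A general inequality

Let $\mathcal F_k$ be the information available at the beginning of iteration $k$. For $k\notin\mathcal R$, set $\zeta_k=Y_k-\bar\xi^k$. The general result needs only two properties of the estimator.

**H5.** *For each $k\notin\mathcal R$, there are constants $\sigma_k,\beta_k\ge0$ such that*

$$\mathbb E[\|\zeta_k\|^2\mid\mathcal F_k]\le\sigma_k^2\|\xi^k\|_n^2,\qquad\|\mathbb E[\zeta_k\mid\mathcal F_k]\|\le\beta_k\|\xi^k\|_n .$$

Define $\mathcal A(k)=\emptyset$ for $k\in\mathcal R$, and $\mathcal A(k)=\{k\}\cup\mathcal A(\mathsf p(k))$ otherwise. This set lists the estimates that enter $\widetilde S^k$.

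**Theorem 2.** *Assume H1–H3 and H5. Let $\gamma_1,\dots,\gamma_{K_{\max}}\in(0,1/4]$ be deterministic, and set*

$$\Lambda_r=\sum_{k=0}^{K_{\max}-1}\gamma_{k+1}\sum_{\substack{j\in\mathcal A(k)\\ \mathsf p(j)\le r<j}}\big(j-\mathsf p(j)\big)\big(\sigma_j^2+|\mathcal A(k)|\,\beta_j^2\big).$$

*If $8\kappa L^2\gamma_{r+1}\Lambda_r\le1$ for all $r<K_{\max}$, then*

$$\sum_{k=0}^{K_{\max}-1}\frac{\gamma_{k+1}}2\Big(v_{\min}\,\mathbb E\|h(\widehat S^k)\|^2+v_{\max}\,\mathbb E\|\widetilde S^k-u(\widehat S^k)\|^2\Big)\le V(\widehat S^0)-\mathbb E\big[V(\widehat S^{K_{\max}})\big].$$

*Under H1–H4, X-FIEM satisfies H5 and this condition for every choice of step sizes in $(0,1/4]$.*

*Outline of the proof.* The majorization property of EM shows that one iteration decreases $V$ by multiples of $\|h(\widehat S^k)\|^2$ and $\|\widehat S^{k+1}-\widehat S^k\|^2$, up to the squared error of $\widetilde S^k$. That error is the sum of the $\zeta_j$ over $\mathcal A(k)$, so H5 bounds it by past displacements. The number $\Lambda_r$ is the total weight given to the $r$-th displacement. The condition ensures that this weight is absorbed by the decrease of $V$. The full proof is in Section 3.5.2.

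### 3.2 Uniform stopping with a constant step size

Let $\Delta=V(\widehat S^0)-\inf V$. For an index $K\in\{0,\dots,K_{\max}-1\}$ drawn independently of the run, set

$$\mathsf E_1=\mathbb E\|h(\widehat S^K)\|^2,\qquad\mathsf E_2=\mathbb E\|\widetilde S^K-u(\widehat S^K)\|^2 .$$

We say that the E step is *$\delta$-accurate* when each $u_i$ is replaced in the computations by a measurable map at uniform distance at most $\delta$ from $u_i$.

**Proposition 3.** *Assume H1–H4. Run X-FIEM from any state of the chain with $\gamma_k=1/4$, and let $K$ be uniform. Then*

$$\mathsf E_1+\kappa\,\mathsf E_2\le\frac{8\Delta}{v_{\min}K_{\max}} .$$

*The run uses $K_{\max}$ M steps and at most $n+26\,\bar L\,t_{\rm sd}\,d^{3/2}K_{\max}$ conditional expectations. Its expected number of transitions is at most*

$$t_{\rm cov}+38\,\bar L\,t_{\rm sd}\,d^{3/2}K_{\max}.$$

*With a $\delta$-accurate E step, the costs are the same and $\mathsf E_1\le8\Delta/(v_{\min}K_{\max})+50\kappa n^2d^2\delta^2$.*

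Hence, for $\varepsilon\le\Delta/v_{\min}$, the accuracy $\mathsf E_1\le\varepsilon$ is reached after

$$t_{\rm cov}+O\Big(t_{\rm sd}\,(\log n)^{3/2}\,\frac{\bar L\,\Delta}{v_{\min}\,\varepsilon}\Big) \tag{3}$$

transitions on average.

**Examples.** Let $P$ be symmetric, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Lemma 6(a) gives $t_{\rm sd}\le\sqrt n/(1-\lambda_2)$. If the chain is also transitive, it gives

$$t_{\rm sd}^2=\sum_{j\ge2}(1-\lambda_j)^{-2}.$$

For lazy transitive reversible chains, the square root of this sum has the order of the intersection time of two independent trajectories (Peres et al., 2017).

For the simple random walk on a torus of fixed dimension $r$, the gap at frequency $k$ is of order $\|k\|^2n^{-2/r}$. Thus $t_{\rm sd}^2$ is of order $n^{4/r}\sum_k\|k\|^{-4}$, where the sum is over the nonzero $k\in\mathbb Z^r$ with $\|k\|_\infty\le n^{1/r}/2$. We obtain the following orders of magnitude; those of $t_{\rm hit}$ are classical.

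| Sampler | $t_{\rm hit}$ | $t_{\rm sd}$ |
|---|---|---|
| independent draws, expanders | $n$ | $\sqrt n$ |
| torus of dimension $r\ge5$ | $n$ | $\sqrt n$ |
| torus of dimension $4$ | $n$ | $\sqrt{n\log n}$ |
| torus of dimension $3$ | $n$ | $n^{2/3}$ |
| torus of dimension $2$ | $n\log n$ | $n$ |
| cyclic order | $n$ | $n$ |

In the first four rows, the coefficient of $1/\varepsilon$ in (3) improves on $t_{\rm hit}$ by a power of $n$. In the last two there is no gain, and Theorem 5 shows that no gain by a power of $n$ is possible.

In dimension four, the walk needs an order of $\sqrt n$ transitions to produce a single nearly independent index. It is nevertheless as efficient as independent sampling, up to logarithms.

**Comparison with FIEM and SPIDER-EM.** Suppose that independent draws and full sweeps are both allowed. Take $m=\lceil\sqrt n/\bar L\rceil$, $\mathcal R=m\mathbb N$, $\mathsf p(k)=k-1$ and $\gamma_k=1/4$. Let $Y_k$ be the average of $\xi^k$ over $b=\lceil\bar L^2m\rceil$ independent uniform indices. This is a SPIDER-EM scheme.

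H5 holds with $\sigma_k^2=1/b$ and $\beta_k=0$. Hence $\Lambda_r\le m/(4b)$ and Theorem 2 applies. It gives $\mathsf E_1\le\varepsilon$ with $O(n+\sqrt n\,\bar L\Delta/(v_{\min}\varepsilon))$ conditional expectations, with no logarithm. Theorem 2 therefore contains the $\sqrt n$ rate, to be compared with $n^{2/3}$ for FIEM.

### 3.3 Non-uniform stopping

**Proposition 4.** *Assume H1–H4. Let $K$ have positive weights $p_0,\dots,p_{K_{\max}-1}$, and run X-FIEM with $\gamma_{k+1}=p_k/(4\max_lp_l)$. Then*

$$\mathsf E_1+\kappa\,\mathsf E_2\le\frac{8\Delta}{v_{\min}}\,\max_kp_k ,$$

*and the costs are those of Proposition 3.*

This bound is smallest when the weights are uniform.

### 3.4 Optimality for each chain

Let $\mathcal C(\Gamma,\varepsilon)$ be the class of models, of any dimension $q$, which satisfy H1–H3 with

$$v_{\min}=v_{\max},\qquad L\le2,\qquad V(0)-\inf V\le\Gamma\,v_{\min}\,\varepsilon,$$

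and for which $\dot V$ is $v_{\min}$-Lipschitz.

A *walk algorithm* knows $P,q,\phi,\mathsf R$, observes the chain, and may be randomized. At each time $t$, it may call the E step of example $X_t$ at no more than $\mathsf n$ adaptively chosen points. The integer $\mathsf n$ is arbitrary, but does not depend on the model. The algorithm ends at a stopping time and returns any point $\widehat S$.

**Theorem 5.** *There is a universal constant $c>0$ with the following property. Let $P$ satisfy H4, and let $\varepsilon>0$, $\delta>0$ and $\Gamma\ge64$. Suppose that a walk algorithm achieves $\mathbb E\|h(\widehat S)\|^2\le\varepsilon$ for every model in $\mathcal C(\Gamma,\varepsilon)$, every $\delta$-accurate E step and every initial state. Then its worst-case expected number of transitions is at least*

$$c\Big(t_{\rm hit}+\frac{t_{\rm sd}\,\Gamma}{\sqrt{\log n}}\Big).$$

When $\delta\le\sqrt\varepsilon/(10nd)$, X-FIEM with $\widehat S^0=0$ and $K_{\max}=\lceil16\Gamma\rceil$ is such an algorithm, with $\mathsf n=3$. Its cost is $O(t_{\rm hit}\log n+t_{\rm sd}\Gamma\log^{3/2}n)$. The two bounds thus differ by a factor $O(\log^2n)$, uniformly in $P$.

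The hard models have large $q$, large $v_{\min}$, and in general unequal $L_i$. We need $\delta>0$ because the maps $\bar s_i$ are analytic in these models, so that an exact value could encode distant information.

**Smooth finite sums.** Outside EM, both bounds hold with an exact oracle. Let $f=n^{-1}\sum_if_i$, scaled so that the quadratic mean of the Lipschitz constants of the $\dot f_i$ is at most $1/4$. Take $u_i(s)=s-\dot f_i(s)$, $V=f$ and $B=\mathrm I$.

Then (5) below is the usual descent lemma. It is the only place where H1, H2 and H3-1 are used, so Theorem 2 and Propositions 3 and 4 apply. The proof of Theorem 5 works directly on such sums, with exact gradients and $f(0)-\inf f\le\Gamma\varepsilon$.

### 3.5 Proofs

#### 3.5.1 Proof of Lemma 1

Let $\Pi$ be the matrix with all entries equal to $1/n$, and let $Z=(\mathrm I-P+\Pi)^{-1}-\Pi$. The inverse exists by irreducibility. The matrix $Z$ commutes with $P$, and

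$$(\mathrm I-P)Z=\mathrm I-\Pi,\qquad Z\Pi=\Pi Z=0 .$$

For a matrix $A$, let $|A|_*$ be the largest Euclidean norm of a row or a column of $A$. This is a norm, and it is invariant under transposition.

**Lemma 6.** *Assume H4.*

*(a) $m_{ij}=n(Z_{jj}-Z_{ij})$ and $t_{\rm sd}=\sqrt n\,|Z|_*$.*

*(b) For $0\le r\le r'$, $\ \big|\sum_{t=r}^{r'-1}(P^t-\Pi)\big|_*\le2t_{\rm sd}/\sqrt n$.*

*(c) The mean hitting times of $P^T$ are at most $2t_{\rm hit}$. Moreover,*

$$\tfrac12\sqrt{n-1}\le t_{\rm sd}\le t_{\rm hit},\qquad n-1\le t_{\rm hit}\le\sqrt{2n}\,t_{\rm sd},\qquad t_{\rm cov}\le2n\,t_{\rm sd}.$$

*Proof.* (a) The function $m(i)=n(Z_{jj}-Z_{ij})$ vanishes at $j$ and satisfies

$$Pm=m-1+n\mathbf 1_{\{j\}} . \tag{4}$$

It therefore solves the linear system which characterizes $(m_{ij})_i$. The columns of $Z$ sum to zero, so the variance of $m$ under the uniform law is $n\sum_iZ_{ij}^2$. Replacing $P$ by $P^T$ replaces $Z$ by $Z^T$, and the second identity follows.

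(b) The sum equals $(P^r-P^{r'})Z$. The rows of $P^tZ$ are convex combinations of the rows of $Z$. Since $P^tZ=ZP^t$ and $P^t$ is doubly stochastic, the same holds for the columns. Thus $|P^tZ|_*\le|Z|_*$.

(c) By (a), $m_{ij}+m_{ji}$ is the same for $P$ and $P^T$. This proves the first claim. A variable with values in $[0,2t_{\rm hit}]$ has standard deviation at most $t_{\rm hit}$, so $t_{\rm sd}\le t_{\rm hit}$. The lower bound on $t_{\rm sd}$ is (b) with $r=0$ and $r'=1$.

Equation (4) at $j$ gives $t_{\rm hit}\ge n-1$. Part (a) and the Cauchy–Schwarz inequality give $t_{\rm hit}\le\sqrt{2n}\,t_{\rm sd}$. The last bound follows from Matthews' bound and $1+\log n\le\sqrt{2n}$. ∎

We now prove Lemma 1. Put $x=t_{\rm sd}/a\le1/4$ and $\ell'(i)=(n/a)\#\{t:J_t=i\}$. By (1),

$$\zeta:=\mathsf Y_a(\xi)-\bar\xi=-\frac1n\sum_i\big(\ell(i)-1\big)\big(\ell'(i)-1\big)\xi_i .$$

Let $\mathbb E^\circ$ denote the expectation when the two segments are independent stationary trajectories. Then $\mathbb E^\circ\ell(i)=\mathbb E^\circ\ell'(i)=1$, so $\mathbb E^\circ\zeta=0$. The common covariance matrix of $\ell$ and $\ell'$ is

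$$C=\frac n{a^2}\sum_{r=1}^a\Big\{\sum_{t=0}^{a-r}(P^t-\Pi)+\sum_{t=1}^{a-r}(P^t-\Pi)^T\Big\}.$$

Lemma 6(b) gives $|C|_*\le4\sqrt n\,x$. Using independence, the symmetry of $C$ and $2\langle\xi_i,\xi_j\rangle\le\|\xi_i\|^2+\|\xi_j\|^2$, we get

$$\mathbb E^\circ\|\zeta\|^2=\frac1{n^2}\sum_{i,j}C_{ij}^2\langle\xi_i,\xi_j\rangle\le\frac1{n^2}\sum_i\|\xi_i\|^2\sum_jC_{ij}^2\le16x^2\|\xi\|_n^2 .$$

It remains to compare the two laws. The waiting period has kernel $\bar P^2$, where $\bar P=a^{-1}\sum_{t=1}^aP^t$. We have $\bar P^2-\Pi=(\bar P-\Pi)^2$, and $|\bar P-\Pi|_*\le2x/\sqrt n$ by Lemma 6(b). The Cauchy–Schwarz inequality then gives

$$|n\bar P^2(i,j)-1|\le4x^2\le1/4\qquad\text{for all }i,j.$$

From the initial state $i_0$, the actual law of the two segments has density $D=n^2\bar P^2(i_0,I_1)\,\bar P^2(I_a,J_1)$ with respect to the independent stationary law. Hence $D\le(5/4)^2$ and $|D-1|\le9x^2$. We conclude that

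$$\mathbb E\|\zeta\|^2\le25x^2\|\xi\|_n^2,\qquad\|\mathbb E\zeta\|=\|\mathbb E^\circ[(D-1)\zeta]\|\le36x^3\|\xi\|_n .\qquad∎$$

#### 3.5.2 Proof of Theorem 2

We use the classical majorization property of EM in the following form.

**Lemma 7.** *Under H1, H2 and H3-1, for all $s,w\in\mathbb R^q$,*

$$V(s+w)-V(s)\le-\int_0^1\big\langle B(s+tw)\,w,\ h(s)-tw\big\rangle\,dt. \tag{5}$$

*Proof.* Write $\eta=\phi\circ\mathsf T$. Jensen's inequality gives $\mathcal L_i(\theta')-\mathcal L_i(\theta)\le-\langle\bar s_i(\theta),\phi(\theta')-\phi(\theta)\rangle$. Therefore

$$V(s+w)-V(s)\le\mathsf Q(s+w)-\mathsf Q(s),\qquad \mathsf Q(y)=\mathsf R(\mathsf T(y))-\langle u(s),\eta(y)\rangle .$$

The convex function $G(y)=\max_\theta\{\langle y,\phi(\theta)\rangle-\mathsf R(\theta)\}$ admits $\eta(y)$ as a subgradient. Since $\eta$ is continuous, $\dot G=\eta$. Now $\mathsf Q(y)=\langle y-u(s),\eta(y)\rangle-G(y)$, so $\dot{\mathsf Q}(y)=B(y)(y-u(s))$. Integrating along the segment gives (5). ∎

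**One iteration.** Set $h_k=h(\widehat S^k)$, $E_k=\widetilde S^k-u(\widehat S^k)$ and $H_k=h_k+E_k$. Then $\widehat S^{k+1}-\widehat S^k=\gamma_{k+1}H_k$. By induction, H3-2 and H5 show that these variables are square integrable.

For any symmetric matrix $B$,

$$2\langle BH_k,h_k\rangle=\langle BH_k,H_k\rangle+\langle Bh_k,h_k\rangle-\langle BE_k,E_k\rangle .$$

We insert this identity in (5) and use $t\gamma_{k+1}\le1/4$. This yields

$$V(\widehat S^{k+1})-V(\widehat S^k)\le\gamma_{k+1}\Big(-\frac{v_{\min}}2\|h_k\|^2-\frac{v_{\min}}4\|H_k\|^2+\frac{v_{\max}}2\|E_k\|^2\Big). \tag{6}$$

**The estimation errors.** By construction, $E_k=\sum_{j\in\mathcal A(k)}\zeta_j$. Split each $\zeta_j$ into $\mathbb E[\zeta_j|\mathcal F_j]$ and a martingale increment. The martingale increments are orthogonal. Applying the Cauchy–Schwarz inequality to the sum of the conditional means, we deduce from H5 that

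$$\mathbb E\|E_k\|^2\le2\sum_{j\in\mathcal A(k)}\big(\sigma_j^2+|\mathcal A(k)|\beta_j^2\big)\,\mathbb E\|\xi^j\|_n^2 .$$

By H3-2,

$$\|\xi^j\|_n^2\le L^2\big(j-\mathsf p(j)\big)\sum_{r=\mathsf p(j)}^{j-1}\gamma_{r+1}^2\|H_r\|^2 .$$

Exchanging the sums and using the condition on $\Lambda_r$, we obtain

$$v_{\max}\sum_k\gamma_{k+1}\mathbb E\|E_k\|^2\le2v_{\max}L^2\sum_r\gamma_{r+1}^2\Lambda_r\,\mathbb E\|H_r\|^2\le\frac{v_{\min}}4\sum_r\gamma_{r+1}\mathbb E\|H_r\|^2 . \tag{7}$$

The inequality of the theorem follows by summing the expectation of (6) and applying (7).

**The case of X-FIEM.** Let $x=t_{\rm sd}/a$, so that $x\le1/(4\bar L\sqrt d)$. The family $\xi^j$ is $\mathcal F_j$-measurable. By the strong Markov property and Lemma 1, H5 holds with $\sigma_j=5x/b(j)$ and $\beta_j=36x^3/b(j)^3$.

The map $\mathsf p$ clears the lowest nonzero binary digit, so $|\mathcal A(k)|\le d$. Since $dx^4\le1/256$,

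$$\sigma_j^2+d\beta_j^2\le32x^2/b(j)^2 .$$

Fix $r$ and $b\in\{1,2,\dots,2^{d-1}\}$. At most one index $j$ satisfies $b(j)=b$ and $j-b\le r<j$. This index belongs to $\mathcal A(k)$ only if $j\le k<j+b$. Hence

$$\Lambda_r\le\sum_b\frac14\cdot b\cdot b\cdot\frac{32x^2}{b^2}=8dx^2,\qquad 8\kappa L^2\gamma_{r+1}\Lambda_r\le16\bar L^2dx^2\le1 .\qquad∎$$

#### 3.5.3 Proof of Propositions 3 and 4

With exact E steps, the error bounds are Theorem 2 applied with the stated step sizes.

An iteration $k\notin\mathcal R$ uses at most $6ab(k)$ transitions and $4ab(k)$ conditional expectations. For each of the $d$ values of $b$, at most $K_{\max}/b$ indices $k$ have $b(k)=b$. The sum of the $b(k)$ is thus at most $dK_{\max}$. Since $t_{\rm sd}\ge1/2$, we also have $a\le6\bar Lt_{\rm sd}\sqrt d$.

There are at most $1+K_{\max}/n$ exact passes. Each uses $n$ conditional expectations, and at most $t_{\rm cov}$ transitions on average. We bound $t_{\rm cov}$ by $2nt_{\rm sd}$ for all passes but the first. Adding these contributions gives the stated costs.

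Suppose now that the E step is $\delta$-accurate. The absolute values of the weights in (1) sum to at most $n+2\le2n$. Hence $E_k=E_k^\circ+E'_k$, with $\|E'_k\|\le(1+4nd)\delta\le5nd\delta$. Here $E_k^\circ=\sum_{j\in\mathcal A(k)}\zeta_j$ is defined with the exact maps $u_i$ along the actual path.

Inequality (6) is unchanged, and (7) holds for $E_k^\circ$ by the same proof. Since $\|E_k\|^2\le2\|E_k^\circ\|^2+2\|E_k'\|^2$, the bound on $\mathsf E_1$ increases by at most $2\kappa(5nd\delta)^2$. ∎

#### 3.5.4 Proof of Theorem 5

We use a function whose minimizer has to be discovered one block at a time, in the spirit of Carmon et al. (2020). Its odd and even links are stored on two distant sets of states. This splitting is classical in distributed optimization (Arjevani and Shamir, 2015), and Even (2023) used it for Markov sampling. Here the two sets are level sets of a mean hitting time.

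We first turn a smooth finite sum into a latent variable model.

**Lemma 8.** *Let $f_1,\dots,f_n$ be smooth functions on $\mathbb R^q$ whose Hessians have norms at most $\lambda_1,\dots,\lambda_n$, where $\|\lambda\|_n\le1/4$. Let $f=n^{-1}\sum_if_i$ satisfy $f(0)-\inf f\le\Gamma\varepsilon/2$, and set $c_i=1+2\lambda_i-2\bar\lambda$. There is a model in $\mathcal C(\Gamma,\varepsilon)$ such that $\mathsf T(s)=s$ and*

$$\|u_i(s)-c_is+\dot f_i(s)\|\le\min(\delta,\sqrt\varepsilon)\qquad\text{for all }i,s .$$

*In particular, $\|h+\dot f\|\le\sqrt\varepsilon$. The functions $\phi$ and $\mathsf R$ depend only on $q,\lambda,\Gamma,\varepsilon,\delta$.*

*Proof.* We have $c_i\ge2\lambda_i+1/2$ and $\bar c=1$. The Hessian of $\Psi_i(s)=c_i\|s\|^2/2-f_i(s)$ therefore has its spectrum in $[c_i/2,3c_i/2]$. This spectrum is also bounded by $L_i:=1+3\lambda_i$, and $L\le7/4$.

Let $\Psi_i^*$ be the convex conjugate of $\Psi_i$. For $v>0$, take $\Theta=\mathbb R^q$, let $\mu$ be the Lebesgue measure on $\mathbb R^q$, and set

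$$s_i(z)=z,\qquad\phi(\theta)=v\theta,\qquad\mathsf R(\theta)=\frac v2\|\theta\|^2,\qquad\tilde h_i(z)=\Big(\frac v{2\pi c_i}\Big)^{q/2}e^{-v\Psi_i^*(z)} .$$

Then $\mathsf T(s)=s$ and $B=v\mathrm I$. The posterior density is proportional to $e^{-U}$, where $U(z)=v(\Psi_i^*(z)-\langle z,s\rangle)$. The function $U$ is $(v/L_i)$-strongly convex. Its minimum equals $-v\Psi_i(s)$ and is reached at $z_\star=\dot\Psi_i(s)=c_is-\dot f_i(s)$.

An integration by parts under the posterior gives

$$q=\mathbb E\langle\dot U(z),z-z_\star\rangle\ge\frac v{L_i}\,\mathbb E\|z-z_\star\|^2 .$$

Hence $\|u_i(s)-z_\star\|\le\sqrt{qL_i/v}$.

By the inequality of Brascamp and Lieb (1976), a density proportional to $e^{-U}$, with $U$ strongly convex of modulus $\alpha$, has covariance at most $\alpha^{-1}\mathrm I$. The Jacobian of $u_i$ is $v$ times the posterior covariance, so its spectrum lies in $[0,L_i]$. Thus H3 holds, and $\dot V(s)=v(s-u(s))$ is $v$-Lipschitz.

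Finally, $U-\min U$ lies between $v\|z-z_\star\|^2/(3c_i)$ and $v\|z-z_\star\|^2/c_i$. The two Gaussian integrals give $|\mathcal L_i+v\Psi_i|\le q/2$, and so $|V-vf|\le q/2$. Therefore $V(0)-\inf V\le v\Gamma\varepsilon/2+q$. All the claims hold once $v$ is large enough, with a threshold depending only on $q,\lambda,\Gamma,\varepsilon,\delta$. ∎

Next we choose the two sets. For disjoint $\mathcal X_1,\mathcal X_2\subset[n]$ and an integer $Q\ge0$, let $N_Q$ be the number of passages from $\mathcal X_1$ to $\mathcal X_2$ up to time $Q$. That is, $N_Q$ is the largest $r$ for which there are times $0\le t_1<t_1'<\dots<t_r<t_r'\le Q$ with $X_{t_l}\in\mathcal X_1$ and $X_{t'_l}\in\mathcal X_2$.

**Lemma 9.** *Assume H4. There are disjoint sets $\mathcal X_1,\mathcal X_2$ and a number $\tau\in(0,2t_{\rm hit}]$ such that, with $\alpha=\min(|\mathcal X_1|,|\mathcal X_2|)/n$,*

$$\tau\sqrt\alpha\ge\frac{t_{\rm sd}}{\sqrt{2(1+\log n)}},$$

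*and such that the stationary chain satisfies $\mathbb E N_Q\le Q/\tau$ for all $Q$.*

*Proof.* Suppose first that $t_{\rm sd}=\mathrm{sd}(P)$, and let $j$ attain the maximum in its definition. Put $m(i)=m_{ij}$, and let $m_\circ$ be a median of $m$ under the uniform law. Sort the numbers $|m(i)-m_\circ|$ as $y_1\ge\dots\ge y_n$. Then

$$n\,t_{\rm sd}^2\le\sum_ry_r^2\le(1+\log n)\max_r\,(r\,y_r^2).$$

Choose a maximizing $r$ and set $\tau=y_r$. One of the sets $\{m\ge m_\circ+\tau\}$ and $\{m\le m_\circ-\tau\}$ has at least $r/2$ elements.

- In the first case, take $\mathcal X_1=\{m\ge m_\circ+\tau\}$ and $\mathcal X_2=\{m\le m_\circ\}$.
- In the second case, take $\mathcal X_1=\{m\ge m_\circ\}$ and $\mathcal X_2=\{m\le m_\circ-\tau\}$.

In both cases $\alpha\ge r/(2n)$, which proves the bound on $\tau\sqrt\alpha$.

Let $\iota_t=1$ if the chain has visited $\mathcal X_1\cup\mathcal X_2$ by time $t$ and its latest such visit was to $\mathcal X_1$. Let $\iota_t=0$ otherwise. By (4), $Pm\ge m-1$, so

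$$\mathbb E\sum_{t<Q}\iota_t\big(m(X_{t+1})-m(X_t)\big)\ge-Q .$$

Each completed passage contributes at most $-\tau$ to this sum. An unfinished passage contributes at most $\max m$. Thus $\tau\,\mathbb EN_Q\le Q+\max m$.

Passages in consecutive time windows can be concatenated, so stationarity gives $k\,\mathbb EN_Q\le\mathbb EN_{kQ}$. Letting $k\to\infty$ yields $\mathbb EN_Q\le Q/\tau$.

If $t_{\rm sd}=\mathrm{sd}(P^T)$, apply this argument to the reversed stationary trajectory, and then exchange the two sets. In either case $\tau\le\max m\le2t_{\rm hit}$ by Lemma 6(c). ∎

We now define the hard function. Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $\Phi(x)=2+2\sin((x-1)/2)$.

For integers $M,p\ge1$, write $y=(y_1,\dots,y_M)$ with $y_j\in\mathbb R^p$, and let $e_1,\dots,e_p$ be the canonical basis of $\mathbb R^p$. Given $\omega\in[p]^M$, define the links

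$$g_j(y)=\chi\big(\|y_{j-1}-e_{\omega_{j-1}}\|\big)\,\Phi\big(\langle y_j,e_{\omega_j}\rangle\big),$$

where the first factor is $1$ for $j=1$. Let $G_1$ and $G_2$ be the sums of the odd and of the even links, and set $W(y)=\|y\|^2/2-G_1(y)-G_2(y)$.

**Lemma 10.** *The Hessians of $G_1$ and $G_2$ have norm at most a universal constant $C_0\ge1$, and $W(0)-\inf W\le4M$. If $\|\dot W(y)\|\le1/8$, then $\|y_j-e_{\omega_j}\|\le1/4$ for all $j$.*

*Proof.* The first two derivatives of a link are bounded independently of $p$, and links of the same parity involve disjoint blocks. This proves the first claim. The second follows from $0\le g_j\le4$.

For the third, suppose that $j$ is the first index for which $z=y_j-e_{\omega_j}$ has norm greater than $1/4$. The first factor of $g_j$ then equals $1$. Since $\chi'\le0$ and $\Phi\ge0$, the term $-g_{j+1}$, if present, contributes a nonnegative amount to $\langle\nabla_{y_j}W,z\rangle$. With $x=\langle z,e_{\omega_j}\rangle$, we get

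$$\langle\nabla_{y_j}W(y),z\rangle\ge\|z\|^2+x\big(1-\cos(x/2)\big)\ge\|z\|^2/2 .$$

Hence $\|\dot W(y)\|>1/8$. ∎

*Proof of Theorem 5.* Let $\mathsf C$ be the worst-case expected number of transitions, which we may assume finite, and let $Q=\lfloor8\mathsf C\rfloor$.

We run the algorithm on models given by Lemma 8, with the $\delta$-accurate E step $s\mapsto c_is-\dot f_i(s)$. Call a run *successful* if it stops by time $Q$ and $\|\dot f(\widehat S)\|\le3\sqrt\varepsilon$. Markov's inequality, applied to the running time and to $\|h(\widehat S)\|^2$, shows that success has probability at least $1-1/8-1/4=5/8$. This holds for each such model and each initial state.

**The term $t_{\rm hit}$.** Let $j$ satisfy $\max_im_{ij}=t_{\rm hit}$. There is a state $i_0$ with $\mathbb P_{i_0}(T_j\le Q)\le Q/t_{\rm hit}$. This is clear for $Q=0$. For $Q\ge1$, the Markov property at the multiples of $Q$ gives $t_{\rm hit}\min_i\mathbb P_i(T_j\le Q)\le Q$.

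Start the chain at $i_0$. Take $q=1$, $\lambda_i=1/4$ and $f_i(s)=s^2/8-nz\,\mathbf 1_{i=j}\,s$, where $z=\pm4\sqrt\varepsilon$ has a uniform sign. Then $f(0)-\inf f=32\varepsilon\le\Gamma\varepsilon/2$.

No point satisfies $|\dot f|\le3\sqrt\varepsilon$ for both signs, and the answers do not depend on the sign before time $T_j$. Hence $5/8\le1/2+Q/(2t_{\rm hit})$, that is,

$$Q\ge t_{\rm hit}/4 . \tag{8}$$

**The term $t_{\rm sd}\Gamma$.** Take $\mathcal X_1,\mathcal X_2,\tau,\alpha$ from Lemma 9, and set

$$\lambda_0=\frac{\sqrt\alpha}{12C_0},\qquad\rho=\frac{24\sqrt\varepsilon}{\lambda_0},\qquad M=2\Big\lfloor\frac{\lambda_0\Gamma}{9216}\Big\rfloor .$$

Suppose that $M\ge2$. With $w_{l,i}=n\mathbf 1_{\mathcal X_l}(i)/|\mathcal X_l|$, define

$$f_i(s)=\frac{\lambda_0}2\|s\|^2-\lambda_0\rho^2\big(w_{1,i}\,G_1(s/\rho)+w_{2,i}\,G_2(s/\rho)\big).$$

The Hessian of $f_i$ has norm at most $\lambda_i=\lambda_0(1+C_0w_{1,i}+C_0w_{2,i})$. These numbers do not depend on $\omega$, and

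$$\|\lambda\|_n\le\lambda_0\big(1+C_0\sqrt{2/\alpha}\big)\le1/4 .$$

Moreover $f(s)=\lambda_0\rho^2W(s/\rho)$, so $f(0)-\inf f\le2304M\varepsilon/\lambda_0\le\Gamma\varepsilon/2$. Lemma 8 therefore applies. Since $\lambda_0\rho/8=3\sqrt\varepsilon$, Lemma 10 shows that, in a successful run, the last block of $\widehat S/\rho$ is within $1/4$ of $e_{\omega_M}$.

Draw $\omega$ uniformly, and start the chain from the uniform law. Condition on the trajectory and on the random seed of the algorithm, which are independent of $\omega$.

Let $\nu(t)$ be the greatest length of a subsequence of $X_0,\dots,X_t$ that lies alternately in $\mathcal X_1$ and $\mathcal X_2$, beginning with $\mathcal X_1$. Then $\nu(t)$ is odd when $X_t\in\mathcal X_1$, and even when $X_t\in\mathcal X_2$.

Consider the *truncated run*, in which the links $g_j$ with $j>\nu(t)$ are deleted from the answers given at time $t$. Up to time $t$, this run depends on $\omega$ only through the coordinates of index at most $\nu(t)$.

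By parity, a deleted link that occurs in $f_{X_t}$ has $j\ge\nu(t)+2$. It affects the answer at a point $s$ only if block $j-1$ of $s/\rho$ is within $1/2$ of $e_{\omega_{j-1}}$. The closed balls of radius $1/2$ around $e_1,\dots,e_p$ are disjoint, and $\omega_{j-1}$ is independent of the query made by the truncated run. This event thus has probability at most $1/p$.

It follows that the true and truncated runs agree up to time $Q$, except with probability at most $\mathsf n(Q+1)M/p$. If $\nu(Q)<M$, the truncated run up to time $Q$ does not depend on $\omega_M$, so it succeeds with probability at most $1/p$. Choose $p$ so large that these two probabilities sum to at most $1/8$.

The event $\nu(Q)\ge M$ is the event $N_Q\ge M/2$. Lemma 9 and Markov's inequality now give

$$\frac58\le\frac18+\frac{2Q}{M\tau},\qquad\text{so that}\qquad Q\ge\frac{M\tau}4\ge\frac{\lambda_0\Gamma\tau}{4\cdot9216}.$$

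If instead $M=0$, then $\lambda_0\Gamma\tau/9216<\tau\le2t_{\rm hit}\le8Q$ by (8).

In both cases, $Q$ is at least a universal multiple of $\Gamma\tau\sqrt\alpha$. By Lemma 9, it is then at least a universal multiple of $\Gamma t_{\rm sd}/\sqrt{\log n}$. Together with (8) and $\mathsf C\ge Q/8$, this proves the theorem. ∎
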